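# Convergence of the parent-resampling Markov chain on unlabelled ranked trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chains on ranked unlabelled binary trees are used to sample evolutionary histories and to compute summaries of them. Samyak and Palacios approximate Fréchet means by simulated annealing, with a proposal chain that redraws the parent of one random internal node. We ask how long this proposal chain takes to forget its starting tree, and whether the $\mathbf F$-matrix distance $d_2$ can tell when it has. For isochronous trees with $n$ leaves, we prove that the mixing time has order $n^2$ and that there is no cutoff. The relaxation time is asymptotic to $8n^2/(\pi\Lambda_1)$, where $\Lambda_1>0$ is a monotone limit of eigenvalues of explicit finite matrices.

The delay comes from the nodes nearest the root, and the mean squared distance misses it. In stationarity, for $n\log n\ll t\ll n^2$, trees $t$ steps apart have asymptotically the same mean squared $d_2$ distance as independent trees. Yet the relative sizes of the two root clades change by only $o(1)$ in probability. Selecting the $i$-th node with probability proportional to $1/i$ reduces the mixing time to $O(n\log^4 n)$. The results extend, with an explicit change in the relaxation constant, to a family of target distributions that includes the Kingman coalescent.

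## 1 Introduction

A ranked tree shape records how the lineages of a sample branch and in which order, without naming the sampled individuals. This is a natural description of ancestry when the individuals are exchangeable, and it underlies inference with the Tajima coalescent (Palacios et al., 2019). There are too many shapes to enumerate, so computations often rely on a Markov chain that changes the tree a little at a time.

Kim et al. (2020) encoded ranked tree shapes by integer matrices, called $\mathbf F$-matrices, and compared them through the Euclidean distance $d_2$. Samyak and Palacios (2021) used this distance to define Fréchet means. Fallesen et al. (2026) compute all such means exactly, on a state space that grows exponentially with the number of leaves. For large trees, Samyak and Palacios use simulated annealing. Their proposal detaches a random internal node, together with its descendants, and gives it a uniformly chosen admissible parent. They proved that this chain is ergodic. We know of no previous bound on its rate of convergence.

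Rates are known for several other chains on trees. The chain of Aldous (2000) on cladograms has relaxation time of order $n^2$ (Schweinsberg, 2002) and mixing time of the same order (Féray and Teyssier, 2026). On ranked tree shapes, Simper and Palacios (2022) placed the mixing time of an adjacent-swap chain between orders $n^3$ and $n^4$. Zhang et al. (2025) bounded the mixing times of chains on multifurcating shapes. Ranked trees can also be viewed as rook placements on a Ferrers board, whose transposition walks were studied by Hanlon (1996) and Blumberg (2012).

The parent-resampling chain has an obstacle that transposition walks do not have. A node can move only if a leaf hangs directly from an older node, and such leaves are rare near the root. In a typical tree the oldest nodes therefore cannot move at all. In this respect the chain resembles a kinetically constrained model (Cancrini et al., 2008).

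In this article, we determine the effect of this obstacle. The chain mixes in order $n^2$ steps from the worst starting tree. For each fixed $j$, the gap between one and its $j$-th eigenvalue converges after multiplication by $n^2$. The limits for the uniform and Kingman targets differ by the single factor $\pi/4$. We also show that the stationary autocorrelation defined by $d_2$ vanishes long before the chain mixes, and that a change in the choice of node gives mixing in nearly linear time.

Section 2 defines the chain and a planar version of it. Section 3 develops our main tool, a log-Sobolev inequality whose weights depend on the rank of the node. Section 4 contains the four results on convergence, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal T_n$ be the set of isochronous ranked tree shapes with $n\ge4$ leaves, and put $N=n-1$. A *node* will always mean an internal node. We number the nodes $1,\dots,N$ by rank, starting at the root, so our labels are one less than those of Samyak and Palacios (2021).

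A shape is determined by the parents $p(2),\dots,p(N)$, where $p(i)<i$ and no value occurs more than twice. A *cherry* is a node that subtends two leaves, and $c(T)$ is the number of cherries. Throughout, $\theta\in[1,4]$ and

$$\mu(T)\propto(\theta/2)^{c(T)}.$$

The value $\theta=2$ gives the uniform distribution, and $\theta=1$ gives the Kingman (Yule) distribution.

**Definition 1** (Parent-resampling chain). One step of the chain $P$ is as follows.

1. Choose $i$ uniformly from $\{2,\dots,N\}$.
2. Redraw $p(i)$ from $\{1,\dots,i-1\}$. Give $j$ weight $2/\theta$, $1$ or $0$ according as $j$ is the parent of zero, one or two nodes other than $i$.

This is the Gibbs sampler for $\mu$. For $\theta=2$ it is the isochronous chain of Samyak and Palacios.

It is convenient to distinguish left from right. Give each node $j$ two *slots*, both of *level* $j$. A *planar tree* $x$ assigns distinct slots $x(i)$ to the nodes $i=2,\dots,N$, with $x(i)$ of level less than $i$. The set $\Omega_N$ of planar trees has $N!$ elements. Unoccupied slots are called *vacant*, and they correspond to the leaves.

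A shape $T$ has $2^{N-c(T)}$ planar versions, so $\mu$ lifts to $\mu(x)\propto\theta^{c(x)}$. The Gibbs sampler that redraws $x(i)$ projects to the chain of Definition 1. We use the same symbols for the lifted objects and work on $\Omega_N$ in the proofs.

For $j\le i$, the $\mathbf F$-matrix entry $F_{ij}$ counts the slots of level at most $j$ that are not occupied by nodes $2,\dots,i$. The distance is given by $d_2(x,y)^2=\sum_{j\le i}(F_{ij}(x)-F_{ij}(y))^2$.

We will use the following notation.

- The *top* $x|_k\in\Omega_k$ is the restriction of $x$ to the first $k$ nodes. For $\tau\in\Omega_k$, the $k+1$ vacant slots of $\tau$ are called its *open slots*, and $\mu^\tau$ is $\mu$ conditioned on $x|_k=\tau$.
- $B_i(x)$ is the set of slots of level less than $i$ that are not occupied by $2,\dots,i$. It has exactly $i-1$ elements. The number of them that are vacant is $V_i(x)$.
- For $b\in B_i(x)$, the *exchange* $x^{i,b}$ moves $i$ to $b$ and moves the occupant of $b$, if any, to $x(i)$. It is a move of the chain only when $b$ is vacant.

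If the vacant sets of $x$ and $y$ differ by the replacement of at most one slot, then

$$|c(x)-c(y)|\le1\qquad\text{and}\qquad\mu(x)\le\theta\mu(y).\tag{1}$$

Let $P_i$ be the update of node $i$. It is an orthogonal projection in $L^2(\mu)$, so $P$ is positive semidefinite. Put

$$\mathcal E_i(g)=\langle g,(I-P_i)g\rangle,\qquad \mathcal E(g)=\sum_{i=2}^N\mathcal E_i(g)=(N-1)\langle g,(I-P)g\rangle .$$

Node $i$ has $1+V_i(x)$ possible positions, so (1) gives

$$\mathcal E_i(g)\ge\frac1{2\theta}\sum_x\ \sum_{b\in B_i(x)\text{ vacant}}\frac{\mu(x)}{1+V_i(x)}\big(g(x^{i,b})-g(x)\big)^2.\tag{2}$$

We will compare this with the form that allows every exchange,

$$D_i(g)=\frac1{i-1}\sum_x\sum_{b\in B_i(x)}\mu(x)\big(g(x^{i,b})-g(x)\big)^2 .$$

We write $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. Unmarked norms are those of $L^2(\mu)$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

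## 3 Functional inequalities

### 3.1 Moving a leaf towards the root

The following random procedure empties a given slot using only moves of the chain.

**Definition 2** (Relay). Let $x\in\Omega_N$ and let $b_0=b$ be a slot. While $b_{r-1}$ is occupied in $x$, let $l_r$ be its occupant and choose $b_r$ uniformly from $B_{l_r}(x)$. The nodes $l_r$ increase, so this ends at a vacant slot $b_m$. Now move $l_m$ to $b_m$, then $l_{m-1}$ to $b_{m-1}$, and so on down to $l_1$. The resulting tree is $R(x,b)$. If $b$ is already vacant, then $R(x,b)=x$.

Every tree visited by the relay has the vacant set of $x$ with at most one slot replaced. Thus (1) applies however long the relay is.

**Proposition 3.** Let $1\le k\le N$ and $\tau\in\Omega_k$.

1. If $k<N$, then under $\mu^\tau$ each open slot receives node $k+1$ with probability between $1/(\theta(k+1))$ and $\theta/(k+1)$. For every $k$ we have $\mu(x|_k=\tau)\ge(4k)^{-k}$.

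2. Let $b$ be an open slot and $x\sim\mu^\tau$. The law $\nu$ of $R(x,b)$ is given, on trees $y$ with $b$ vacant, by
$$\nu(y)=\mu^\tau(y)\Big(1+\frac1k\sum_{l>k}\theta^{\chi(y,l)}\Big).\tag{3}$$
Here $\chi(y,l)\in\{-1,0,1\}$ is the change in the number of cherries when $b$ is replaced by $y(l)$ in the vacant set of $y$. In particular, the factor in parentheses lies between $N/(\theta k)$ and $\theta N/k$.

3. Any $r$ distinct open slots are all vacant with $\mu^\tau$-probability at most $(\theta k/N)^r$. Consequently,
$$\mu(V_l\ge r)\le\binom lr(\theta l/N)^r.\tag{4}$$

*Proof.* The exchange $x\mapsto x^{k+1,b}$ is a bijection from the extensions of $\tau$ with $x(k+1)=a$ to those with $x(k+1)=b$. Part 1 follows from (1) and multiplication of the conditional probabilities.

For part 2, fix $y$ and any sequence $k<l_1<\dots<l_m\le N$. Exactly one starting tree and one relay through these nodes lead to $y$. The starting tree has $x(l_1)=b$ and $x(l_{r+1})=y(l_r)$, and agrees with $y$ elsewhere. The relay has probability $\prod_r(l_r-1)^{-1}$, and $\mu(x)/\mu(y)=\theta^{\chi(y,l_m)}$. Summing the relay probabilities over sequences with $l_m=l$ gives

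$$\frac1{l-1}\prod_{j=k+1}^{l-1}\Big(1+\frac1{j-1}\Big)=\frac1k .$$

The empty relay contributes the term $1$ in (3).

For part 3, let $A$ be a set of open slots not containing $b$. Every vacant slot of $R(x,b)$ other than $b$ was vacant in $x$. Hence

$$\mu^\tau(A\cup\{b\}\text{ vacant})\le\frac{\theta k}N\,\nu(A\text{ vacant})\le\frac{\theta k}N\,\mu^\tau(A\text{ vacant}).$$

Induction proves the first claim. Since $V_l$ counts the vacancies among the $l$ open slots of $x|_{l-1}$, a union bound gives (4). ∎

We next bound the cost of a relay by the path comparison method of Diaconis and Saloff-Coste (1993).

**Proposition 4.** Let $k\ge1$ and let $u_l\ge1$ for $l>k$. Put

$$G=\{x:V_l(x)\le u_l\text{ for all }l>k\},\qquad w_l=Nu_l/l^2 .$$

1. Let $i\ge\max(k,2)$ and $x\sim\mu$. Let $b$ be uniform either on $B_i(x)$ or on the open slots of $x|_i$. Then
$$\mathbb E\Big[\mathbf 1_G(x)\big(g(R(x,b))-g(x)\big)^2\Big]\le\frac Ci\sum_{l>i}w_l\,\mathcal E_l(g).$$

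2. For $i>k$,
$$D_i(g)\le Cw_i\,\mathcal E_i(g)+\frac Ci\sum_{l>i}w_l\,\mathcal E_l(g)+4\|g\|_\infty^2\,\mu(G^c).$$

Appendix A contains the proof.

### 3.2 A weighted log-Sobolev inequality

Exchanges control entropy with only a logarithmic loss.

**Proposition 5.** For $1\le k\le N$ and every $g:\Omega_N\to\mathbb R$,

$$\mathbb E\operatorname{Ent}(g^2\mid x|_k)\le C\sum_{i>k}(\log i)\,D_i(g),\qquad \mathbb E\operatorname{Var}(g\mid x|_k)\le C\sum_{i>k}D_i(g).$$

Appendix B contains the proof. For $\theta=1$ it is a martingale argument of the kind used by Lee and Yau (1998). For $\theta>1$ we reveal a random subset of the cherries, which removes the weight $\theta^{c(x)}$. This device comes from the field dynamics of Chen et al. (2021), and our entropy computation follows Anari et al. (2021) and Chen and Eldan (2022). The input specific to ranked trees is a negative dependence property of the cherries.

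**Theorem 6.** For $1\le k\le N$ and every $g:\Omega_N\to\mathbb R$,

$$\mathbb E\operatorname{Ent}(g^2\mid x|_k)+\mathbb E\operatorname{Var}(g\mid x|_k)\ \le\ CN\sum_{l>k}\frac{\log^2l}{l}\,\mathcal E_l(g)\ \le\ \frac{CN}{\sqrt k}\,\mathcal E(g).$$

*Proof.* Take $u_l=l$ in Proposition 4, so that $G=\Omega_N$ and $w_l=N/l$. Substitute part 2 into Proposition 5 and use $\sum_{i<l}(\log i)/i\le C\log^2l$. ∎

For $k=1$ the conditioning is trivial, and this is an ordinary log-Sobolev inequality. The improvement as $k$ grows will remove the usual logarithmic factor from the mixing time.

## 4 Results

### 4.1 Mixing time

Let $\Delta(t)=\max_{T\in\mathcal T_n}\|P^t(T,\cdot)-\mu\|_{\rm TV}$, and let $t_{\rm mix}(\varepsilon)$ be the first $t$ with $\Delta(t)\le\varepsilon$. Write $1=\beta_0>\beta_1\ge\beta_2\ge\cdots$ for the eigenvalues of $P$ on $\mathcal T_n$.

**Theorem 7.** For all $\theta\in[1,4]$, all sufficiently large $n$ and all $t\ge0$,

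$$\tfrac12e^{-Ct/n^2}\le\Delta(t)\le Ce^{-t/(Cn^2)} .$$

Moreover, $\Delta(t_n)\to1$ if $t_n=o(n^2)$. Thus $t_{\rm mix}(\varepsilon)$ has order $n^2$ for each fixed $\varepsilon\in(0,1)$, and there is no cutoff.

*Proof.* For the upper bound we turn a family of log-Sobolev inequalities into a bound on the transition density, in the spirit of Davies and Simon (1984). Proposition 3(1) gives

$$\operatorname{Ent}\big(\mathbb E[g^2\mid x|_k]\big)\le k\log(4k)\,\|g\|^2\le2k^2\|g\|^2.$$

Adding Theorem 6, we obtain

$$\operatorname{Ent}(g^2)\le\frac{CN^2}{\sqrt k}\langle g,(I-P)g\rangle+2k^2\|g\|^2 .\tag{5}$$

This also holds for $k>N$, since $\operatorname{Ent}(g^2)\le2N^2\|g\|^2$.

Fix a starting tree $x$. Let $h_t=P^t(x,\cdot)/\mu$ and $L_t=\log\|h_t\|^2$, so that $L_0\le N\log(4N)$. Since $\mathbb Eh_t=1$, Jensen's inequality gives $\operatorname{Ent}(h_t^2)\ge\|h_t\|^2L_t$. Since $P$ is positive semidefinite,

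$$L_t-L_{t+1}\ge\frac{\|h_t\|^2-\|Ph_t\|^2}{\|h_t\|^2}\ge\frac{\langle h_t,(I-P)h_t\rangle}{\|h_t\|^2}.\tag{6}$$

When $L_t\ge4$, take $k=\lfloor\sqrt{L_t}/2\rfloor$ in (5). This gives $L_t-L_{t+1}\ge L_t^{5/4}/(CN^2)$. For $r\ge2$, the sequence $L_t$ therefore spends at most $1+CN^22^{-r/4}$ steps in $[2^r,2^{r+1})$. Only $O(\log N)$ such intervals are visited, so $L_t<4$ after $CN^2$ steps.

The variance bound of Theorem 6 with $k=1$ shows that the spectral gap on $\Omega_N$ is at least $1/(CN^2)$. From this time on, $\|h_t-1\|$ decays at that rate. The upper bound follows, because projecting to shapes cannot increase total variation distance.

For the lower bounds, run the chain $(X_t)$ in stationarity. The top $X_t|_k$ can change only if a node $i\le k$ is selected and $V_k\ge1$. By (4),

$$\mathbb P\big(X_s|_k\ne X_0|_k\text{ for some }s\le t\big)\le4tk^3/N^2.\tag{7}$$

The indicator of $\{p(3)=1\}$ has variance bounded below, by Proposition 3(1). Using it as a test function, (7) with $k=3$ and $t=1$ gives $1-\beta_1\le C/N^2$. The first lower bound now follows from $\Delta(t)\ge\beta_1^t/2$ (Levin and Peres, 2017, proof of Theorem 12.5).

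Finally, $p(k)$ takes any given value with $\mu$-probability at most $8/k$. Some deterministic starting tree also satisfies (7), so $\Delta(t)\ge1-8/k-4tk^3/N^2$. Let $n\to\infty$ and then $k\to\infty$. ∎

### 4.2 A faster choice of node

Theorem 6 suggests updating the old nodes more often. Doing so preserves the stationary distribution. For $\theta=2$ it also preserves the symmetry of the kernel, so no Hastings correction is needed when the chain is used as a proposal.

**Theorem 8.** Let $\theta\in[1,4]$, and in Definition 1 choose $i$ with probability proportional to $1/i$. The resulting chain satisfies

$$(n-3)/2\le t_{\rm mix}(1/4)\le Cn\log^4n .$$

*Proof.* The new kernel $\widetilde P$ is positive semidefinite, and

$$\langle g,(I-\widetilde P)g\rangle\ge\frac1{\log N}\sum_l\frac{\mathcal E_l(g)}l.$$

Theorem 6 with $k=1$ gives $\operatorname{Ent}(g^2)\le CN\log^3N\,\langle g,(I-\widetilde P)g\rangle$. By (6),

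$$L_{t+1}\le\Big(1-\frac1{CN\log^3N}\Big)L_t .$$

The upper bound follows from $L_0\le N\log(4N)$ and $\|h_t-1\|^2=e^{L_t}-1$.

The shapes $p(i)=i-1$ and $p(i)=\lfloor i/2\rfloor$ differ in $n-3$ coordinates. Chains started from them have disjoint supports while $2t<n-3$, which gives the lower bound. ∎

### 4.3 Characterization of the slow eigenvalues

We return to the uniform choice of node. Consider the auxiliary continuous-time chain on $\Omega_k$ in which each node $i$ jumps at rate one to each vacant slot of level less than $i$. It does not depend on $\theta$. Let $0=\lambda_0^{(k)}\le\lambda_1^{(k)}\le\cdots$ be the eigenvalues of minus its generator, acting on functions of the shape.

**Theorem 9.** Fix $j\ge1$. The sequence $k\lambda_j^{(k)}$, defined for all large $k$, is non-increasing and has a limit $\Lambda_j>0$. For each fixed $\theta\in[1,4]$,

$$\lim_{n\to\infty}n^2(1-\beta_j)=\frac{\kappa_\theta}2\,\Lambda_j,\qquad \kappa_\theta=\frac{\arctan\sqrt{\theta-1}}{\sqrt{\theta-1}},\qquad\kappa_1=1 .$$

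Appendix C contains the proof. Since $\kappa_2=\pi/4$, we obtain the following.

**Corollary 9.1.** The relaxation time $1/(1-\beta_1)$ of the Samyak–Palacios chain is asymptotic to $8n^2/(\pi\Lambda_1)$. Its ratio to the relaxation time for the Kingman target tends to $4/\pi$.

**Remark:** Every $k\ge3$ gives an upper bound on $\Lambda_1$. For $k=3$ we have $\lambda_1^{(3)}=3$. For $k=4$ the non-zero eigenvalues are $4$ and the roots of $\lambda^3-13\lambda^2+51\lambda-57$, which gives $\Lambda_1<7.66$. The relaxation time of the Samyak–Palacios chain thus exceeds $0.33\,n^2$ for large $n$.

### 4.4 Assessing convergence with the $d_2$ distance

For a stationary chain $(X_t)$ and an independent copy $X'$ of $X_0$, define

$$\rho(t)=1-\frac{\mathbb E\,d_2(X_0,X_t)^2}{\mathbb E\,d_2(X_0,X')^2}.$$

Distance-based autocorrelations of this type are used to define effective sample sizes for trees (Magee et al., 2024). Let $Z(T)$ be the fraction of the leaves that lie in the smaller of the two clades at the root.

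**Theorem 10.** Fix $\theta\in[1,4]$, run the chain of Definition 1 in stationarity, and let $n\to\infty$.

1. If $t_n/(n\log n)\to\infty$, then $\rho(t_n)\to0$.
2. The variable $Z(X_0)$ converges in law to the uniform distribution on $[0,1/2]$. If $t_n=o(n^2)$, then $Z(X_{t_n})-Z(X_0)\to0$ in probability.

Appendix D contains the proof. Both conclusions apply when $n\log n\ll t_n\ll n^2$. At these lags the autocorrelation suggests that the two trees are independent, although the balance of their first split is asymptotically the same.

## 5 Discussion

The parent-resampling chain is slow because each of the oldest nodes is selected about once in $n$ steps, and then finds a vacancy with probability of order $1/n$. Theorem 7 shows that no starting tree causes a delay of larger order. In practice, our results suggest selecting node $i$ with probability proportional to $1/i$, and monitoring the deepest splits alongside summaries based on $d_2$.

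The theorems concern isochronous trees and the targets $\mu$. They do not bound the convergence of simulated annealing at low temperature or of posterior samplers, where the objective or the likelihood may create further bottlenecks. We have no closed form for $\Lambda_1$, and we do not claim that the logarithmic factors in Theorems 8 and 10 are optimal. It also remains open whether $\Delta(\lfloor sn^2\rfloor)$ converges for every $s>0$.

## A Proof of Proposition 4

**Part 1.** First fix $x$. Given $l_r=l$, the next node, if there is one, takes each of at most $l-1$ distinct values above $l$ with probability $1/(l-1)$. Interpreting $1/(l_{r+1}-1)$ as zero after the relay has stopped, we get

$$\mathbb E\Big[\frac1{l_{r+1}-1}\,\Big|\,l_r=l\Big]\le\frac1{l-1}\sum_{j=1}^{l-1}\frac1{l-1+j}\le\frac{\log2}{l-1}.$$

We also have $l_1>i$ and $\mathbb P_x(l_1=l)\le2/i$. For $r\ge2$, it follows that

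$$\mathbb P_x(l_r=l)\le\mathbb E_x\frac1{l_{r-1}-1}\le\frac{(\log2)^{r-2}}i .$$

Hence, uniformly in $x$ and $l$,

$$\sum_rr^2\,\mathbb P_x(l_r=l)\le C/i.\tag{8}$$

Let $y_r$ be the tree after $l_m,\dots,l_r$ have moved, with $y_{m+1}=x$. By the Cauchy–Schwarz inequality,

$$\big(g(R(x,b))-g(x)\big)^2\le2\sum_{r=1}^mr^2\big(g(y_r)-g(y_{r+1})\big)^2 .$$

Fix a move $z\to z'$ of a node $l>i$, and suppose that it is the move $y_{r+1}\to y_r$. Then the set $S=\{l_{r+1},\dots,l_m\}$ determines $x$. Indeed, if $S=\{j_1<\dots<j_q\}$, then $x(j_1)=z'(l)$, $x(j_{s+1})=z(j_s)$, and $x$ agrees with $z$ outside $S$.

The set $S$ also determines the choices $b_r,\dots,b_m$. Given $x$ and $l_r=l$, these choices have probability $(l-1)^{-1}\prod_{j\in S}(j-1)^{-1}$. By (1) and (8),

$$\begin{aligned}\sum_rr^2\,\mathbb P(x\in G,\ y_{r+1}=z,\ y_r=z')&\le\frac{C\mu(z)}{i(l-1)}\sum_{S\subseteq\{l+1,\dots,N\}}\ \prod_{j\in S}\frac1{j-1}\\&=\frac{C\mu(z)}i\,\frac N{l(l-1)}.\end{aligned}$$

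The left side vanishes unless $V_l(z)\le u_l+1$, and in that case $1+V_l(z)\le3u_l$. Summing over moves and using (2) proves part 1.

**Part 2.** Let $x\sim\mu$ and let $b$ be uniform on $B_i(x)$. The event $x\notin G$ contributes at most $4\|g\|_\infty^2\mu(G^c)$ to $D_i(g)$. On $G$, put $y=R(x,b)$ and $x'=x^{i,b}$, and use

$$(g(x')-g(x))^2\le3(g(y)-g(x))^2+3(g(y^{i,b})-g(y))^2+3(g(x')-g(y^{i,b}))^2 .$$

Part 1 bounds the expectation of the first term.

The third term is zero if $b$ is vacant. Otherwise let $l_1$ occupy $b$, and put $a=x(i)$. The trees $x$ and $x'$ have the same vacant set. Thus $(x,b)\mapsto(x',a)$ is a measure-preserving involution of the pairs with $b$ occupied, and it preserves $G$. For $l\ge l_1$, the sets $B_l(x)$ and $B_l(x')$ agree and have the same occupants. Running the two relays with the same choices gives $R(x',a)=y^{i,b}$. The third term therefore has the same expectation on $G$ as the first.

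For the second term, note that $B_i(x)$ is determined by $x|_i=y|_i$ and consists of open slots of this top. By (3), the pair $(y,b)$ has probability at most $\theta N\mu(y)/(i(i-1))$. On $G$ we have $1+V_i(y)\le3u_i$. By (2), this term contributes at most $Cw_i\mathcal E_i(g)$. ∎

## B Proof of Proposition 5

Fix $\tau\in\Omega_k$ and condition throughout on $x|_k=\tau$. We average over $\tau$ at the end. Let $I_j$ be the indicator that $j$ is a cherry. For $\sigma\in[1,4]$ and a set $S$ of nodes that can all be cherries at once, define

$$\eta_{\sigma,S}(x)\propto\sigma^{c(x)}\,\mathbf 1\{x|_k=\tau,\ I_j=1\text{ for all }j\in S\}.$$

**Step 1. Negative dependence of the cherries.** Let $\eta=\eta_{\sigma,S}$ and $q_j=\eta(I_j=1)$. We claim that

$$\mathbb E_\eta\prod_jz_j^{I_j}\le\prod_j\big(1+q_j(z_j-1)\big)\tag{9}$$

whenever all $z_j\ge1$, and also whenever all $z_j\in(0,1]$.

Let $\xi_j$ count the children of $j$ among the nodes $k+1,\dots,N$, and put $s_j=\xi_1+\dots+\xi_j$. Once the set of slots used by these nodes is chosen, node $i>k$ has $s_{i-1}-(i-1-k)$ possible positions. This is the counting behind the correspondence of Françon and Viennot (1979). The law of $\xi$ is thus proportional to $\prod_ja_j(\xi_j)\phi_j(s_j)$, where

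$$\phi_j(s)=\begin{cases}1,&j<k,\\(s-j+k)_+,&k\le j<N,\\\mathbf 1\{s=N-k\},&j=N.\end{cases}$$

For $j\notin S$, the vector $(a_j(0),a_j(1),a_j(2))$ is $(\sigma,2,1)$, $(1,1,0)$ or $(1,0,0)$ according as $\tau$ uses zero, one or two slots of $j$. For $j\in S$ it is $(1,0,0)$.

Because $\sigma\le4$, all these sequences are log-concave with no internal zeros. This property is preserved by products and convolutions. It therefore holds for the forward and backward weights

$$A_j(s)=\phi_j(s)\sum_ra_j(r)A_{j-1}(s-r),\qquad K_j(s)=\phi_j(s)\sum_ra_{j+1}(r)K_{j+1}(s+r),$$

where $A_0(s)=\mathbf 1\{s=0\}$ and $K_N=\phi_N$.

Efron's (1965) theorem states that two independent log-concave integer variables, conditioned on their sum, are jointly stochastically increasing in that sum. Applied to the weights $A_{j-1}$ and $a_j$, it shows that $(s_{j-1},\xi_j)$ is stochastically increasing in $s_j$. Given $s_{j-1}$, the vector $(\xi_1,\dots,\xi_{j-1})$ is independent of $\xi_j$. By induction, $(\xi_1,\dots,\xi_j)$ is stochastically increasing in $s_j$.

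The probability that $(s_{j-1},\xi_j)=(s,r)$ is proportional to $A_{j-1}(s)a_j(r)K_j(s+r)$. Since $K_j$ is log-concave, the conditional law of $s_{j-1}$ decreases in likelihood ratio order as $\xi_j$ increases. Hence $(\xi_1,\dots,\xi_{j-1})$ is stochastically decreasing in $\xi_j$.

Each $I_l$ is a non-increasing function of $\xi_l$. Under either assumption on $z$, the quantities $z_j^{I_j}$ and $\mathbb E[\prod_{l<j}z_l^{I_l}\mid\xi_j]$ are therefore monotone in $\xi_j$ in opposite directions. Their covariance is non-positive, and induction on $j$ proves (9).

**Step 2. Removing the cherry weight.** For real numbers $v_j$, separate the positive and negative ones and apply the Cauchy–Schwarz inequality and (9). This gives

$$\log\mathbb E_\eta\exp\Big(\frac12\sum_jv_jI_j\Big)\le\frac12\sum_jq_j(e^{v_j}-1).$$

Let $f>0$, $M=\mathbb E_\eta f$ and $q_j'=\mathbb E_\eta[fI_j]/M$, omitting indices with $q_j=0$. The variational formula for entropy, with $v_j=\log(q'_j/q_j)$, gives

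$$M\sum_j\Big(q_j'\log\frac{q_j'}{q_j}-q_j'+q_j\Big)\le2\operatorname{Ent}_\eta(f).\tag{10}$$

Draw $x\sim\mu^\tau$, and mark each cherry after an independent exponential time of rate one. Let $S_t$ be the set marked by time $t$. Given the marks up to time $t\le\log\theta$, the law of $x$ is $\eta=\eta_{\theta e^{-t},S_t}$.

Put $M_t=\mathbb E[f\mid S_t]$. Given the marks so far, an unmarked node $j$ is marked at rate $q_j$, and $M_t$ then jumps to $M_tq_j'/q_j$. Between jumps, the derivative of $M_t$ is $-\operatorname{Cov}_\eta(f,c)=-M_t\sum_j(q_j'-q_j)$. Thus $\frac d{dt}\mathbb E[M_t\log M_t]$ is the expectation of the left side of (10).

The function

$$J(t)=\mathbb E\operatorname{Ent}(f\mid S_t)=\mathbb E[f\log f]-\mathbb E[M_t\log M_t]$$

consequently satisfies $J'\ge-2J$. With $S=S_{\log\theta}$, we obtain

$$\operatorname{Ent}_{\mu^\tau}(f)\le\theta^2\,\mathbb E\operatorname{Ent}(f\mid S).\tag{11}$$

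By continuity this holds for $f\ge0$. Taking $f=1+\varepsilon g$ and letting $\varepsilon\to0$ gives the same inequality for variances.

**Step 3. Adding the nodes in order.** Given $S$, the tree is uniform among the extensions of $\tau$ that use no slot of a node in $S$. Whatever the earlier choices, node $i>k$ has

$$m_i=i-2\,|S\cap\{1,\dots,i-1\}|$$

available slots. It is therefore uniform on them. For an available slot $a$, put

$$\varphi_i(a)=\mathbb E\big[g^2\mid S,\ x|_{i-1},\ x(i)=a\big]^{1/2}.$$

The chain rule gives $\mathbb E\operatorname{Ent}(g^2\mid S)=\sum_{i>k}\mathbb E\operatorname{Ent}_a(\varphi_i^2)$, where $a$ is uniform on the available slots. For the uniform law on $m$ points, $\operatorname{Ent}(\varphi^2)\le3(\log m)\operatorname{Var}(\varphi)$ (Diaconis and Saloff-Coste, 1996, Theorem A.1).

For distinct available slots $a$ and $b$, the exchange $x\mapsto x^{i,b}$ maps the conditional law with $x(i)=a$ to that with $x(i)=b$. The triangle inequality in $L^2$ gives

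$$(\varphi_i(a)-\varphi_i(b))^2\le\mathbb E\big[(g(x^{i,b})-g(x))^2\mid S,\ x|_{i-1},\ x(i)=a\big].$$

It follows that

$$\mathbb E\operatorname{Ent}(g^2\mid S)\le C\sum_{i>k}(\log i)\,\mathbb E\Big[\frac1{m_i}\sum_{b\in B_i(x)}\big(g(x^{i,b})-g(x)\big)^2\Big].\tag{12}$$

Suppose that $x$ has $r$ cherries with labels below $i$. Their slots lie in $B_i(x)$, so $2r\le i-1$. Given $x$, we have $m_i=i-2r+2Y$, where $Y$ is binomial with parameters $r$ and $1/\theta$. If $r\le i/4$, then $m_i\ge i/2$. Otherwise,

$$\mathbb E[1/m_i\mid x]\le\mathbb E\frac1{1+Y}\le\frac\theta{r+1}\le\frac{16}i .$$

Substituting into (12), using (11) and averaging over $\tau$ proves the entropy bound.

For the variance bound, take $\varphi_i(a)=\mathbb E[g\mid S,x|_{i-1},x(i)=a]$ and use the martingale decomposition of variance. The same argument applies, without the factor $\log i$. ∎

## C Proof of Theorem 9

Write $\kappa=\kappa_\theta$. For $\varphi:\Omega_k\to\mathbb R$, put

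$$Q_k(\varphi)=\frac k{2\,k!}\sum_{(\tau,i,b)}\big(\varphi(\tau^{i,b})-\varphi(\tau)\big)^2 .$$

The sum runs over $\tau\in\Omega_k$, $2\le i\le k$ and open slots $b$ of $\tau$ with level less than $i$. On functions of the shape, with the norm of the uniform law on $\Omega_k$, this form has eigenvalues $k\lambda_j^{(k)}$.

Regard $\varphi$ as a function on $\Omega_{k+1}$. Its norm is unchanged. Each open slot stays vacant with probability $k/(k+1)$ when node $k+1$ is added, so $Q_{k+1}(\varphi)=Q_k(\varphi)$. The min–max principle shows that $k\lambda_j^{(k)}$ is non-increasing.

The eigenvalues of $\mathcal E$ on functions of the shape are $\gamma_j=(N-1)(1-\beta_j)$. We must show that $2N\gamma_j/\kappa\to\Lambda_j$.

**Step 1. The top of a large tree.** Let $U(z)$ be the exponential generating function of planar trees weighted by $\theta^c$, including the empty tree. Removing the root gives $U'=U^2+\theta-1$ and $U(0)=1$. With $\alpha=\sqrt{\theta-1}$, the solution is

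$$U(z)=\alpha\cot\big(\alpha(\kappa-z)\big),$$

read as $1/(1-z)$ when $\theta=1$. Since $\alpha\kappa<\pi/2$, the unique singularity of least modulus is the pole at $\kappa$, where $U(z)\sim1/(\kappa-z)$.

For $\tau\in\Omega_k$, the extensions of $\tau$ have total weight $(N-k)!\,[z^{N-k}]W_\tau$, where

$$W_\tau=U^{k+1-2c(\tau)}(U^2+\theta-1)^{c(\tau)}\sim(\kappa-z)^{-k-1}.$$

Requiring an open slot $b$ to be vacant replaces one factor $U$ by $1$, or one factor $U^2+\theta-1$ by $U+\theta-1$. In both cases the leading singular term becomes $(\kappa-z)^{-k}$.

A meromorphic function whose unique dominant pole has leading term $(\kappa-z)^{-r}$ has $m$-th coefficient asymptotic to $\kappa^{-m-r}m^{r-1}/(r-1)!$ (Flajolet and Sedgewick, 2009, Theorem IV.10). For fixed $k$, we conclude that

$$\mu(x|_k=\tau)\to\frac1{k!},\qquad\mu^\tau(b\text{ vacant})\sim\frac{\kappa k}N.\tag{13}$$

**Step 2. Upper bound.** Let $f(x)=\varphi(x|_k)$. Only nodes $i\le k$ contribute to $\mathcal E(f)$. By Proposition 3(3), two or more open slots are vacant with probability $O(N^{-2})$.

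Suppose that $b$ is the only vacant open slot and that its level is less than $i$. Then node $i$ has two possible positions. They have equal weight, since neither tree has a cherry among its first $k$ nodes. The update of $i$ therefore moves it with probability $1/2$. By (13), $2N\mathcal E(f)/\kappa\to Q_k(\varphi)$, and $\|f\|$ tends to the uniform $L^2$ norm of $\varphi$.

The min–max principle, followed by $k\to\infty$, gives

$$\limsup_N2N\gamma_j/\kappa\le\Lambda_j .$$

Theorem 6 gives $N\gamma_1\ge1/C$, so $\Lambda_j>0$.

**Step 3. Averaging over the rest of the tree.** Fix $k\ge3$ and $M>0$. Suppose that $\|f\|\le1$ and $N\mathcal E(f)\le M$, and put $\varphi(\tau)=\mathbb E[f\mid x|_k=\tau]$. We claim that

$$Q_k(\varphi)^{1/2}\le\Big(\frac{2N}\kappa\mathcal E(f)\Big)^{1/2}+C\Big(N\sum_{l>k}\frac{k^2}{l^2}\mathcal E_l(f)\Big)^{1/2}+o(1).\tag{14}$$

In this step, $O(\cdot)$ and $o(\cdot)$ may depend on $k$, $M$ and $\theta$, but are uniform in $f$.

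Let $L=\lfloor N^{1/3}\rfloor$, and take $N$ large enough that $L>k$. For an open slot $b$ of $\tau$, let $H=H_{\tau,b}$ be the set of trees $y$ such that

- $y|_k=\tau$;
- $b$ is the only vacant slot of level less than $L$;
- $|c(y)-\mathbb E_\mu c|\le N^{2/3}$.

Draw $x\sim\mu^\tau$ and let $y=R(x,b)$, with law $\nu$. By (9), the cherry indicators have non-positive covariances under $\mu$, so $\operatorname{Var}_\mu(c)\le N$. By (4), $\mu(V_L\ge1)\to0$. Since $\mu(x|_k=\tau)$ is bounded below, with probability tending to one we have $V_L(x)=0$ and $|c(x)-\mathbb E_\mu c|\le N^{2/3}-1$. These conditions imply $y\in H$, so $\nu(H)\to1$.

The lower bound on the factor in (3) now shows that $\mu^\tau(\{b\text{ vacant}\}\setminus H)=o(1/N)$. By (13),

$$\mu(H_{\tau,b})\sim\frac{\kappa k}{N\,k!}.\tag{15}$$

For $y\in H$, the slot $b$ does not belong to a cherry. Thus $\chi(y,l)=1$ if the slot paired with $y(l)$ is vacant and is not $b$, and $\chi(y,l)=0$ otherwise. There are $N+1-2c(y)$ nodes with exactly one vacant slot, and only the owner of $b$ has label at most $k$. The factor in (3) therefore equals

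$$\frac{N+(\theta-1)(N-2c(y))}k .$$

It is constant on $H$ up to relative error $O(N^{-1/3})$. Hence the restriction of $\nu$ to $H$ has density $1+o(1)$, uniformly, with respect to $\mu(\cdot\mid H)$.

Define

$$\psi(\tau,b)=\mathbb E_\mu[f\mid H_{\tau,b}],\qquad\varepsilon(\tau,b)^2=\mathbb E\big[\mathbf 1\{y\in H\}(f(y)-f(x))^2\big].$$

The event $y\in H$ implies $V_L(x)\le1$. Apply Proposition 4(1) with $i=k$, taking $u_l=1$ for $l\le L$ and $u_l=l$ otherwise. Then $w_l\le N/l^2+N^{2/3}$. Using (13) and $N^{2/3}\mathcal E(f)=o(1)$, we get

$$\frac1{k!}\sum_{\tau,b}\varepsilon(\tau,b)^2\le CN\sum_{l>k}\frac{\mathcal E_l(f)}{l^2}+o(1).\tag{16}$$

In particular, $\int_Hf^2\,d\nu\le2\varepsilon(\tau,b)^2+2\,\mathbb Ef(x)^2=O(1)$. The density comparison therefore gives $\psi(\tau,b)=\int_Hf\,d\nu+o(1)$. The Cauchy–Schwarz inequality gives $\mathbb E[f(x)\mathbf 1\{y\notin H\}]=o(1)$. Consequently,

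$$|\psi(\tau,b)-\varphi(\tau)|\le\varepsilon(\tau,b)+o(1).\tag{17}$$

For a triple $(\tau,i,b)$ in the definition of $Q_k$, put $\tau'=\tau^{i,b}$ and $a=\tau(i)$. The map $y\mapsto y^{i,b}$ is a $\mu$-preserving bijection from $H_{\tau,b}$ to $H_{\tau',a}$, and $P_i(y,y^{i,b})=1/2$. Jensen's inequality and (15) give

$$\frac{2N}\kappa\mathcal E(f)\ge(1-o(1))\,\frac k{2\,k!}\sum_{(\tau,i,b)}\big(\psi(\tau',a)-\psi(\tau,b)\big)^2 .$$

Now replace $\psi$ by $\varphi$, using the triangle inequality in $\ell^2$. The map $(\tau,i,b)\mapsto(\tau',i,a)$ is an involution, and each pair $(\tau,b)$ occurs in at most $k$ triples. By (17), the square of the error is at most

$$\frac{Ck^2}{k!}\sum_{\tau,b}\varepsilon(\tau,b)^2+o(1).$$

Together with (16), this proves (14).

**Step 4. Lower bound.** By Step 2, there is an $M$ such that $N\gamma_j\le M$ for all large $N$. Let $f_0,\dots,f_j$ be orthonormal eigenfunctions for $\gamma_0,\dots,\gamma_j$, and put $e_l=N\sum_{r\le j}\mathcal E_l(f_r)$. Then $\sum_le_l\le jM$. Every unit vector $f$ in their span satisfies $N\mathcal E_l(f)\le e_l$ and $\mathcal E(f)\le\gamma_j$.

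For each $l$, the sum of $k^2/l^2$ over powers of two $k<l$ is at most $4/3$. Fix a large integer $q$. For each large $N$, some $k\in\{2^{q+1},2^{q+2},\dots,2^{2q}\}$ therefore satisfies

$$\sum_{l>k}\frac{k^2}{l^2}e_l\le\frac{2jM}q .$$

For this $k$, Theorem 6 and (13) show that $\varphi=\mathbb E[f\mid x|_k]$ has squared uniform $L^2$ norm at least $1-CM2^{-q/2}-o(1)$. So $f\mapsto\varphi$ is injective on the span, and its image is a $(j+1)$-dimensional space of functions of the shape. The min–max principle and (14) give

$$\Lambda_j\le k\lambda_j^{(k)}\le\frac{\big[(2N\gamma_j/\kappa)^{1/2}+C(jM/q)^{1/2}+o(1)\big]^2}{1-CM2^{-q/2}-o(1)}.$$

The error terms are uniform because $k$ ranges over a fixed finite set. Letting $N\to\infty$ and then $q\to\infty$ gives $\liminf_N2N\gamma_j/\kappa\ge\Lambda_j$. ∎

## D Proof of Theorem 10

**Part 1.** Put $f_{ij}=F_{ij}-\mathbb EF_{ij}$. Expanding the squared distances gives

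$$\rho(t)=\frac{\sum_{j\le i}\langle f_{ij},P^tf_{ij}\rangle}{\sum_{j\le i}\|f_{ij}\|^2}\ge0 .$$

We first bound the denominator from below. Let $0.2N\le j\le0.3N$ and $0.6N\le i\le0.7N$. Pair each node $l\in(0.4N,0.5N]$ with $l'=l+\lceil0.4N\rceil$. Call $l$ *active* if $x(l)$ and $x(l')$ both have level at most $0.4N$ and exactly one of them has level at most $j$.

Swapping the slots of an active pair preserves $\mu$ and the set of active nodes, and changes $F_{ij}$ by one. Conditional on an orbit of these commuting swaps, $F_{ij}$ is a constant plus a binomial variable with success probability $1/2$. Thus $\operatorname{Var}(F_{ij})$ is at least a quarter of the expected number of active nodes.

Take slots $a$ and $a'$ with levels in $(0.1N,0.2N]$ and $(0.3N,0.4N]$ respectively. Revealing the nodes in order and using Proposition 3(1), for large $N$ we get

$$\mu\big(x(l)=a,\ x(l')=a'\big)\ge\frac1{(\theta N)^2}\prod_{0.1N<r\le N}\Big(1-\frac{2\theta}r\Big)\ge\frac1{CN^2}.$$

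Summing over $a$ and $a'$ shows that each $l$ is active with probability at least $1/C$. Hence

$$\sum_{j\le i}\|f_{ij}\|^2\ge N^3/C.\tag{18}$$

We next show that little of this variance comes from the top. Fix $\delta\in(0,1)$, let $k=\lceil\delta\sqrt N\rceil$, and let $\Pi$ be conditional expectation given $x|_k$. If $j<k$, then $0\le F_{ij}\le k$. These entries contribute at most $Nk^3=o(N^3)$ to $\sum\|\Pi f_{ij}\|^2$.

For $j\ge k$, number the open slots of each top by $1,\dots,k+1$. This identifies the extensions of any two tops $\tau$ and $\tau'$, and $F_{ij}$ is the same function of the extension in both cases. At most $k+1$ pairs of open slots form a cherry of $\tau$ or of $\tau'$. The laws $\mu^\tau$ and $\mu^{\tau'}$ are proportional on the event that none of these pairs is entirely vacant.

By Proposition 3(3), the complement of this event has probability at most $Ck^3/N^2$ under both laws. Their total variation distance is therefore at most $Ck^3/N^2$, and the two means of $F_{ij}$ differ by at most $Ck^3/N$. It follows that

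$$\sum_{j\le i}\|\Pi f_{ij}\|^2\le C\delta^6N^3+o(N^3).\tag{19}$$

It remains to show that the rest of the tree relaxes quickly. In Proposition 4 take $u_l=30(\log N+l^2/N)$. Since $4e/30<1/e$, the bound (4) gives $\mu(V_l>u_l)\le N^{-30}$, so $\mu(G^c)\le N^{-29}$. For $l>k$ we have

$$\big(1+\log(l/k)\big)w_l\le C\delta^{-2}\log N .$$

Proposition 4(2) and the variance bound of Proposition 5 give

$$\|g-\Pi g\|^2\le C\delta^{-2}(\log N)\,\mathcal E(g)+CN^{-28}\|g\|_\infty^2.\tag{20}$$

Apply this to $g=P^tf_{ij}$. We have $\|g\|_\infty\le N+1$, and the spectral theorem gives $\mathcal E(g)\le N\|f_{ij}\|^2/t$. Also,

$$\langle f_{ij},g\rangle=\langle\Pi f_{ij},g\rangle+\langle f_{ij},g-\Pi g\rangle\le\|f_{ij}\|\big(\|\Pi f_{ij}\|+\|g-\Pi g\|\big).$$

Sum over $i$ and $j$, and use the Cauchy–Schwarz inequality with (18)–(20). This gives

$$\rho(t)\le C\delta^3+\frac C\delta\Big(\frac{N\log N}t\Big)^{1/2}+o(1).$$

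Take $t=t_n$, let $n\to\infty$, and then let $\delta\to0$.

**Part 2.** Fix $k$ and $\tau\in\Omega_k$. Let $n_1,\dots,n_{k+1}$ be the numbers of nodes in the subtrees attached at the open slots. Under $\mu^\tau$, a vector of positive sizes with sum $N-k$ has probability

$$\frac{\prod_r[z^{n_r}]U}{[z^{N-k}]W_\tau}.$$

By Step 1 of Appendix C, this is asymptotic to $k!/N^k$, uniformly as $\min_rn_r\to\infty$. The vector $(n_r/N)_r$ therefore converges in law to the uniform distribution on the simplex.

Let $Y(x)$ be the fraction of the leaves on the left of the root, and let $a(\tau)$ be the number of open slots on that side. Under $\mu^\tau$, the variable $Y$ converges to a $\mathrm{Beta}(a(\tau),k+1-a(\tau))$ variable. The case $k=1$ gives the stated limit law of $Z=\min(Y,1-Y)$. For general $k$, the variance of the Beta law gives

$$\limsup_{n\to\infty}\ \mathbb E\Big(Y(x)-\frac{a(x|_k)}{k+1}\Big)^2\le\frac1{4(k+2)} .$$

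This bound applies to both $X_0$ and $X_{t_n}$. If $t_n=o(n^2)$, then (7) shows that their tops agree with probability tending to one. Thus

$$\limsup_{n\to\infty}\ \mathbb E\big(Y(X_{t_n})-Y(X_0)\big)^2\le\frac1{k+2}$$

for every $k$. Letting $k\to\infty$ completes the proof. ∎
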